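# The Sample Cost of Solving Randomized Robust LMIs Exactly

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic recursions of Calafiore and Polyak for robust linear matrix inequalities (LMIs) have guarantees that do not depend on the dimensions of the problem. We ask whether an exact solver, given the same $N$ samples, does as well. Suppose that the robust LMI has order $n$ and is feasible with margin $\gamma$, and that the subgradients of its feasibility indicator are bounded by $\mu$ on a convex body of diameter $R$. With $\kappa=\mu R/\gamma$, the first recursion achieves expected violation probability at most $\kappa^2/N$. For $\kappa$ above a threshold of size $n^{o(1)}$, we show that the worst case for the maximum-margin solution of the sampled LMIs is $\min\{1,\kappa^2n/N\}$, up to a factor $n^{o(1)}$ and logarithms of $\kappa$ and $N$. For linear inequalities the loss is only logarithmic. We also show that minimizing the sample mean of the indicator can lose a factor $n^{1/2-o(1)}$ against the second recursion. The lower bounds use an LMI whose largest eigenvalue decodes a Reed–Muller code.**

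***Index Terms*—Approximate feasibility, linear matrix inequalities (LMIs), locally decodable codes, sample complexity, scenario approach, stochastic algorithms.**

## I. Introduction

This note compares two ways of using random samples of the uncertainty in a robust LMI
$$F(x,\Delta)=F_0(\Delta)+\sum_{i=1}^m x_iF_i(\Delta)\preceq0,\qquad\forall\Delta\in\boldsymbol\Delta. \tag{1}$$
The matrices $F_i(\Delta)$ are symmetric of order $n$, and $x$ ranges over a convex set $\mathcal X\subset\mathbb R^m$. Calafiore and Polyak [6] measure infeasibility by the indicator
$$\varphi(x,\Delta)=\|F_+(x,\Delta)\|,$$
the Frobenius norm of the positive semidefinite part of $F$. Given a probability distribution on $\boldsymbol\Delta$, a candidate $x$ is judged by its violation probability or by its mean indicator,
$$V(x)=\Pr\{F(x,\Delta)\not\preceq0\},\qquad f(x)=E\,\varphi(x,\Delta).$$

The two algorithms of [6] draw independent samples $\Delta^0,\dots,\Delta^{N-1}$, make one subgradient step on each, and then discard it. One could instead store the samples and solve the sampled problem exactly. In the feasible case the standard formulation is the maximum-margin program
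$$\min_{x\in\mathcal X}\ \max_{k<N}\lambda_{\max}(F(x,\Delta^k)). \tag{2}$$
For approximate feasibility it is
$$\min_{x\in\mathcal X}f_N(x),\qquad f_N(x)=\frac1N\sum_{k<N}\varphi(x,\Delta^k). \tag{3}$$
Neither $m$ nor $n$ appears in the guarantees of [6]. Do the more expensive programs (2) and (3) share this property? If not, how much do they lose?

We use the following hypotheses. The first contains the subgradient bound of [6, Th. 2]. Together they imply the strong feasibility condition of [6, Th. 1].

*Assumption 1:* The set $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $R$. The subgradient (4) below satisfies $\|\partial\varphi(x,\Delta)\|\le\mu$ for all $x\in\mathcal X$ and $\Delta\in\boldsymbol\Delta$.

*Assumption 2:* There are $x^*\in\mathcal X$ and $\gamma>0$ such that $F(x^*,\Delta)\preceq-\gamma I$ for all $\Delta\in\boldsymbol\Delta$.

For $\kappa\ge1$, let $\mathcal P(n,\kappa)$ be the class of problems of order at most $n$ that satisfy both assumptions with $\mu R/\gamma\le\kappa$. The number of variables and the distribution are unrestricted. On this class, the first recursion of [6] achieves $EV\le\kappa^2/N$.

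Our main result (Theorems 1 and 2) is that (2) loses essentially one factor of the matrix order. Put
$$\omega(n)=\exp\big(c\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)},$$
where $c$ is an absolute constant. Let $n$ be large and $\kappa\ge\omega(n)$. Then, however a solution $\hat x$ of (2) is selected,
$$\frac1{16}\min\Big\{1,\frac{\kappa^2n}{\omega(n)N}\Big\}\ \le\ \sup_{\mathcal P(n,\kappa)}EV(\hat x)\ =\ O\Big(\frac{\kappa^2\,(n\ln(n\kappa)+\ln N)}N\Big).$$
For $n$ linear inequalities the upper bound is logarithmic in $n$, so the loss is specific to semidefinite constraints. Our second result (Theorem 3) shows that, under Assumption 1, the error of (3) can be of order $\mu R\sqrt{n^{1-o(1)}/N}$ for $N\ge n$. The second recursion guarantees $\mu R/\sqrt N$.

The classical scenario bounds [5], [7], and the learning-theoretic bounds for LMIs in [8], grow with $m$. Lauer [12] obtained margin bounds that are free of $m$ for constraints assembled from finitely many pieces. His bounds grow with the number of pieces, and an LMI has a continuum of them. Theorem 1 reduces this continuum to a finite list, using only Assumption 1 and strict feasibility, and then applies arguments from [2] and [16].

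For general convex Lipschitz losses, it is known that exact sample minimization can be worse than stochastic approximation. Shalev-Shwartz *et al.* [15] discovered this, Feldman [10] proved a lower bound linear in $m$, and Burla and Livni [4] showed that all empirical minimizers can fail. Feldman's examples, including the one based on error-correcting codes, are built from exponentially many linear functions. When written as LMIs in the obvious way, the examples of [10] and [15] give a loss that is only logarithmic in $n$. Theorem 2 raises the loss to $n^{1-o(1)}$, and Theorem 1 shows that this exponent is optimal.

The idea that locally decodable codes obstruct uniform laws of large numbers is due to Briët, Dvir and Gopi [3]. Their functions are defined on the Boolean cube, and their reduction loses a factor exponential in the number of queries. The new ingredient here (Lemma 5) is a decoder given by the largest eigenvalue of an affine matrix function. Its order is linear in the length of the code, and its loss is polynomial in the number of queries.

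## II. Preliminaries and a Spectral Decoder

We write $\langle A,B\rangle=\mathbf{Tr}\,AB$ and assume that the events considered are measurable. Since
$$\varphi(x,\Delta)=\max\{\langle W,F(x,\Delta)\rangle:\ W\succeq0,\ \|W\|\le1\},$$
the indicator is convex in $x$. Let $g(W)\in\mathbb R^m$ have entries $\langle W,F_i(\Delta)\rangle$. The subgradient used in [6] is
$$\partial\varphi(x,\Delta)=g(F_+/\varphi)\ \text{ if }\varphi>0,\qquad\partial\varphi(x,\Delta)=0\ \text{ otherwise.}\tag{4}$$
Both recursions have the form $x_{k+1}=[x_k-\lambda_kg_k]_{\mathcal X}$, where $x_0\in\mathcal X$, $g_k=\partial\varphi(x_k,\Delta^k)$, and $[\cdot]_{\mathcal X}$ is the projection onto $\mathcal X$. We first restate their guarantees in our notation.

*Lemma 1 (after [6]):*

1) For a problem in $\mathcal P(n,\kappa)$, let $\varepsilon=\gamma/\mu$. Take $\lambda_k=(\varphi(x_k,\Delta^k)+\varepsilon\|g_k\|)/\|g_k\|^2$ whenever $\varphi(x_k,\Delta^k)>0$. Then an iterate chosen uniformly from $x_0,\dots,x_{N-1}$ has $EV\le\kappa^2/N$.

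2) Under Assumption 1, take $\lambda_k=R/(\mu\sqrt N)$. Then the average $\bar x$ of $x_0,\dots,x_{N-1}$ satisfies $Ef(\bar x)-\min_{\mathcal X}f\le\mu R/\sqrt N$.

*Proof:* At a correction step, $W=F_+/\varphi$ has trace at least one. Hence
$$g_k^T(x_k-x^*)=\langle W,F(x_k,\Delta^k)-F(x^*,\Delta^k)\rangle\ge\varphi+\gamma\ge\varphi+\varepsilon\|g_k\|.$$
Each correction therefore decreases $\|x_k-x^*\|^2$ by at least $\varepsilon^2$, and there are at most $\kappa^2$ corrections. Their expected number is $\sum_{k<N}EV(x_k)$, which gives 1). Assertion 2) follows from [6, Th. 2]. □

The same computation shows that every infeasible $x\in\mathcal X$ has $\|x-x^*\|>\gamma/\mu$. This is the strong feasibility condition of [6].

### A. Finite Lists of Cuts

In this subsection the problem belongs to $\mathcal P(n,\kappa)$, and $\Delta$ is fixed and omitted from the notation. Suppose that $F$ is block diagonal with blocks of order at most $b$. The general case is $b=n$. Put $\ell_v(x)=v^TF(x)v$, and let $U$ be the compact set of unit vectors $v$ that are supported on a single block and satisfy $\|g(vv^T)\|\le\mu$.

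Assumption 1 does not bound the matrices $F_i$, so $U$ may omit most unit vectors. It still detects every violation.

*Lemma 2:* If $x\in\mathcal X$ and $F(x)\not\preceq0$, then $\ell_v(x)\ge0$ for some $v\in U$.

*Proof:* Suppose not. Then the open convex set
$$\mathcal O=\{y:\ell_v(y)<0\text{ for all }v\in U\}$$
contains both $x$ and $x^*$. Let $\mathcal C=\{y:F(y)\preceq0\}$. The open convex set $\mathcal O\cap\operatorname{int}\mathcal X$ meets both the interior and the complement of $\mathcal C$, so it meets the boundary. Points at which the normal cone is a ray are dense in that boundary [14, Sec. 2.2]. Choose such a point $y\in\mathcal O\cap\operatorname{int}\mathcal X$.

Take $y_j\to y$ with $y_j\in\mathcal X\setminus\mathcal C$, and let $W$ be a limit point of $F_+(y_j)/\varphi(y_j)$. Then $W$ is block diagonal, and
$$W\succeq0,\qquad\|W\|=1,\qquad\|g(W)\|\le\mu,\qquad\langle W,F(y)\rangle=0.$$
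Write $W=\sum_iw_iv_iv_i^T$, with $w_i>0$ and orthonormal $v_i$ supported on single blocks. Since $F(y)\preceq0$, every $\ell_{v_i}$ vanishes at $y$. Each $\ell_{v_i}$ is also nonpositive on $\mathcal C$, so all the gradients $g(v_iv_i^T)$ lie on the normal ray. Consequently
$$\sum_iw_i\|g(v_iv_i^T)\|=\|g(W)\|\le\mu.$$
As $\sum_iw_i\ge1$, some $v_i$ belongs to $U$. This contradicts $y\in\mathcal O$. □

*Lemma 3:* There is a list $\mathcal L(\Delta)$ of at most
$$\Lambda=n\,(600\,b^2\kappa)^b \tag{5}$$
functions $\ell_v$, $v\in U$, with the following property. If $x\in\mathcal X$ and $F(x)\not\preceq0$, then $\ell(x)\ge-\gamma/2$ for some $\ell\in\mathcal L(\Delta)$.

*Proof:* Fix a block. Let $U'$ consist of those $v\in U$ supported on it for which $\ell_v\ge0$ somewhere on $\mathcal X$. Define
$$Q(v)=\big(\ell_v(x^*),\ R\,g(vv^T)\big).$$
Then $\|Q(v)\|\le\sqrt2\,\mu R$ on $U'$, and
$$|\ell_v(x)-\ell_w(x)|\le\sqrt2\,\|Q(v)-Q(w)\|\qquad(x\in\mathcal X).$$
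Since $Q$ is linear in $vv^T$, its values span a space of dimension at most $b^2$. Its coordinates $Q_j$ in an orthonormal basis of that space are quadratic forms in at most $b$ variables.

Let $\delta=\gamma/(3b)$, and consider the polynomials $Q_j-i\delta$ for integers $|i|\le6b\kappa$. There are at most $13b^3\kappa$ of them. If $v,w\in U'$ give them the same signs, then $|Q_j(v)-Q_j(w)|\le\delta$ for all $j$. Hence $|\ell_v-\ell_w|\le\gamma/2$ on $\mathcal X$.

By Warren's bound, in the form given in [11], $s\ge b$ polynomials of degree at most two in $b$ variables have at most $(16es/b)^b$ sign patterns in $\{-,0,+\}^s$. Thus at most $(600b^2\kappa)^b$ patterns occur. Keep one vector of $U'$ for each pattern that occurs on $U'$, repeat for every block, and apply Lemma 2. □

### B. The Code

Let $q=2^a\ge16$ and $2\le r\le q/4$. Let $Y=\mathbb F_q^r$ and $Z=Z_0^r$, where $Z_0\subset\mathbb F_q$ has $h=\lfloor q/r\rfloor$ elements. Put
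$$K=|Z|\ge\frac{q^r}{(2r)^r},\qquad L=q-1,\qquad B=\frac{q^r-1}L.$$
The lines through a point $z$, with $z$ removed, partition $Y\setminus\{z\}$ into $B$ sets of size $L$. We call these sets the *punctured lines* at $z$.

The next lemma records the standard low-degree extension [1], together with linear inequalities that enforce its encoding.

*Lemma 4:* There are an index set containing $Y$, of size $M\le2q^{r+2}$, vectors $\xi^\sigma\in\{\pm1\}^M$ indexed by $\sigma\in\{\pm1\}^Z$, and at most $4M$ affine functions $\rho_i$ on $\mathbb R^M$, such that:

1) For $z\in Z$, we have $\xi_z^\sigma=\sigma_z$, and the product of the $\xi_y^\sigma$ over any punctured line at $z$ equals $\sigma_z$.

2) The vector $\xi^\sigma$ is the only point of $[-1,1]^M$ that agrees with $\sigma$ on $Z$ and satisfies $\rho_i\le0$ for all $i$.

3) Each $\rho_i$ satisfies $\rho_i(0)=-1$, and $\rho_i\le2$ on $[-1,1]^M$.

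*Proof:* Let $p$ be the polynomial over $\mathbb F_q$, of degree less than $h$ in each variable, with $p(z)\in\{0,1\}$ and $(-1)^{p(z)}=\sigma_z$ on $Z$. Represent field elements by $a$ bits, in a basis over $\mathbb F_2$ whose first element is $1$. Let $\pi$ denote the first bit, and set $\xi_y^\sigma=(-1)^{\pi(p(y))}$ for $y\in Y$.

The total degree of $p$ is at most $r(h-1)\le q-2$. Since $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$, the sum of $p$ over any line is zero. This proves 1).

The values of $p$ can be computed by interpolating in one coordinate at a time. Each of the $r$ rounds produces at most $q^r$ values, and each value is a fixed linear combination of $h$ earlier ones. With bits written as signs, each new bit is a product of at most $ah$ earlier bits. The constant $+1$ is available as $\sigma_z\sigma_z$. The computation thus takes at most $1+rq^ra^2h\le1+q^{r+2}$ multiplications of two signs.

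Let $\xi^\sigma$ list the inputs and the results of these multiplications. For each multiplication $w=uv$, introduce the four functions
$$s_1u+s_2v+s_3w-1,\qquad s_i=\pm1,\quad s_1s_2s_3=-1.$$
When $u,v\in\{\pm1\}$, all four are nonpositive exactly when $w=uv$. Induction along the computation gives 2), and 3) is immediate. □

### C. Decoding With an Eigenvalue

*Lemma 5:* For each $z\in Z$ there is a symmetric matrix $G_z(\xi)$ of order $2q^r-1$, affine in $\xi$ and depending only on $(\xi_y)_{y\in Y}$, such that:

1) $G_z(0)\preceq-\frac14I$, and $G_z(\xi^\sigma)\preceq-\frac14I$ if $\sigma_z=-1$.

2) $\lambda_{\max}(G_z(\xi^\sigma))>\frac14$ if $\sigma_z=1$.

3) For $\xi\in[-1,1]^M$, all eigenvalues of $G_z(\xi)$ except the largest are at most $-1$. If $v$ is a unit eigenvector with nonnegative eigenvalue, then the gradient of $v^TG_z(\cdot)v$ has norm at most
$$\mu_0=9\,q^{2-r/2}.$$

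*Proof:* Associate two nodes $y',y''$ with each $y\ne z$. For each punctured line $\{y_1,\dots,y_L\}$ at $z$, form the cycle
$$y_1',\ y_1'',\ y_2',\ y_2'',\ \dots,\ y_L',\ y_L''.$$
Give the edge $y'y''$ weight $\xi_y$, and give the other edges weight one. Let $T(\xi)$ be the weighted adjacency matrix of these $B$ disjoint cycles. Put
$$t=2^{-1/(2L)},\qquad\theta=t+t^{-1}-2>0,\qquad C(\xi)=(2+\theta)I-T(\xi).$$
On the cube, $T(\xi)$ has spectral norm at most two. Hence $C(\xi)\succeq\theta I$ there.

We first compute the diagonal of $C^{-1}$ on a cycle whose weights are signs with product $s$. Conjugation by a diagonal sign matrix preserves this diagonal and moves all signs onto one edge. On the infinite path with unit weights, the inverse of the corresponding operator has entries $t^{|i-j|}/(t^{-1}-t)$. Summing its translates by multiples of $2L$, with signs $s^j$, shows that every diagonal entry on the cycle equals
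$$\frac1{t^{-1}-t}\sum_{j\in\mathbb Z}s^j2^{-|j|}=\begin{cases}\Gamma,&s=1,\\ \Gamma/9,&s=-1,\end{cases}\qquad\Gamma=\frac3{t^{-1}-t}. \tag{6}$$
Since $L\ge15$, we have $9\le\Gamma\le3L/\ln2$.

Let $u$ have the entry $(B\Gamma)^{-1/2}$ at one node of each cycle, and zeros elsewhere. By Lemma 4, every cycle has $s=\sigma_z$ when $\xi=\xi^\sigma$. Thus $u^TC(\xi^\sigma)^{-1}u$ equals $1$ if $\sigma_z=1$, and $1/9$ if $\sigma_z=-1$. Also $C(0)\succeq I$, so $u^TC(0)^{-1}u\le1/\Gamma\le1/9$. Define
$$G_z(\xi)=\begin{bmatrix}-1/2&u^T/\sqrt\theta\\ u/\sqrt\theta&-C(\xi)/\theta\end{bmatrix}.$$
For $\lambda>-1$, a Schur complement gives
$$G_z(\xi)\preceq\lambda I\iff u^T(C(\xi)+\lambda\theta I)^{-1}u\le\lambda+\tfrac12 .$$
For $\lambda=-\frac14$, use $C-\frac\theta4I\succeq\frac34C$ and $\frac43\cdot\frac19\le\frac14$ to obtain 1). For $\lambda=\frac14$, use $C+\frac\theta4I\preceq\frac54C$ and $\frac45>\frac34$ to obtain 2).

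The lower block is at most $-I$, so the first part of 3) follows by interlacing. Let $v=(v_0,w)$ be a unit eigenvector with eigenvalue $\lambda\ge0$. Then
$$w=\sqrt\theta\,v_0\,(C(\xi)+\lambda\theta I)^{-1}u.$$
Comparing Neumann series with the case of unit weights shows that the diagonal entries of this inverse are at most $\Gamma$. The inverse is positive definite, so all its entries have modulus at most $\Gamma$. It is also block diagonal over the cycles. Hence each entry of $w$ has modulus at most $\sqrt{\theta\Gamma/B}$.

The derivative of $v^TG_z(\cdot)v$ with respect to $\xi_y$ is $2w_{y'}w_{y''}/\theta$, whose modulus is at most $2\Gamma/B$. There are $BL$ such derivatives. The gradient therefore has norm at most
$$\frac{2\Gamma L}{\sqrt{BL}}\le\frac{9L^2}{\sqrt{q^r-1}}\le\mu_0.\qquad\square$$

Finally, we choose $q$ and $r$ for a given large $n$. Let $a=\lceil\sqrt{\log_2n\cdot\log_2\log_2n}\,\rceil$, and let $r$ be the largest integer with $9q^{r+2}\le n$. Then $r\le(\log_2n)/a$, so $(2r)^r\le(\log_2n)^r\le q$. With suitable absolute constants $n_0$ and $c$, for $n\ge n_0$ we have $2\le r\le q/4$ and
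$$9q^{r+2}\le n,\qquad K\ge\frac n{9q^4},\qquad q\ge9\cdot208^2,\qquad q^{11}\le\omega(n). \tag{7}$$

## III. Sampled LMIs in the Feasible Case

The upper bound applies to the whole set
$$\mathcal X_N=\{x\in\mathcal X:\ F(x,\Delta^k)\preceq-\gamma I\text{ for all }k<N\}.$$
This set contains $x^*$, and therefore contains every solution of (2).

*Theorem 1:* Consider a problem in $\mathcal P(n,\kappa)$ with diagonal blocks of order at most $b$, and let $\Lambda$ be given by (5). For $0<\beta<1$, with probability at least $1-\beta$,
$$\sup_{x\in\mathcal X_N}V(x)\le\frac{47\kappa^2\ln(5N\Lambda)+3\ln(2/\beta)}N. \tag{8}$$
In particular, every solution $\hat x$ of (2) satisfies $EV(\hat x)\le48\kappa^2\ln(5N\Lambda)/N$.

*Proof:* Let $\nu$ be the right side of (8), and draw $N$ further samples. Let $\mathcal E$ be the event that some $x\in\mathcal X_N$ violates at least $\nu N/2$ of the new samples. Since $\nu N\ge8$, Chebyshev's inequality gives
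$$\Pr\Big\{\sup_{\mathcal X_N}V>\nu\Big\}\le2\Pr(\mathcal E).$$

Fix the $2N$ samples, and let $\mathcal L$ be the union of their lists from Lemma 3. We approximate any $x\in\mathcal X$ by the perceptron argument of [16]. Start from $y=x^*$. While some $\ell\in\mathcal L$, with gradient $g$, satisfies $\pm g^T(x-y)\ge\gamma/4$, replace $y$ by
$$y\pm\frac{\gamma}{4\mu^2}\,g.$$
Each replacement decreases $\|x-y\|^2$ by at least $\gamma^2/(16\mu^2)$. After at most $16\kappa^2$ replacements, $|\ell(x)-\ell(y)|<\gamma/4$ for all $\ell\in\mathcal L$. The final point lies in a set $\mathcal Y$ that does not depend on $x$ or on the order of the samples, with
$$|\mathcal Y|\le(4N\Lambda+1)^{16\kappa^2}\le(5N\Lambda)^{16\kappa^2}.$$

Say that $y$ *marks* a sample $\Delta$ if $\ell(y)>-3\gamma/4$ for some $\ell\in\mathcal L(\Delta)$. If $x$ witnesses $\mathcal E$, then its approximation marks none of the original samples. By Lemma 3, it marks at least $\nu N/2$ of the new ones.

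Now exchange the $k$th original and $k$th new sample with probability $1/2$, independently for each $k$. This preserves their joint distribution. For a fixed $y$, the pattern of marks just described has probability at most $2^{-\nu N/2}$. Hence
$$2\Pr(\mathcal E)\le2\,(5N\Lambda)^{16\kappa^2}\,2^{-\nu N/2}\le\beta.$$
This proves (8). The bound on the expectation follows by integrating over $\beta$. □

For a general LMI, $\ln\Lambda$ is of order $n\ln(n\kappa)$. The next theorem shows that the factor $n$ is needed, even for the most favorable solution of (2).

*Theorem 2:* Let $n\ge n_0$, $\kappa\ge\omega(n)$ and $N\ge1$. There is a problem in $\mathcal P(n,\kappa)$, with $\mathcal X$ a cube and $\boldsymbol\Delta$ finite, such that every selection of a solution $\hat x$ of (2) satisfies
$$EV(\hat x)\ge\frac1{16}\min\Big\{1,\frac{\kappa^2n}{\omega(n)N}\Big\}.$$

*Proof:* Take $q,r$ as in (7), put $\kappa_0=208q^3\le\kappa$, and let
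$$J=\max\big\{1,\ \min\{\lfloor\kappa^2/\kappa_0^2\rfloor,\lfloor N/K\rfloor\}\big\}.$$
The variable is $x=(\xi^1,\dots,\xi^J)\in\mathcal X=[-1,1]^{JM}$. We call $\xi^j$ its $j$th part. The uncertainty is a pair $(j,z)$, with $1\le j\le J$ and $z\in Z\cup\{\circ\}$, where $\circ$ is a dummy symbol.

Each pair with $z\in Z$ has probability $w=\min\{1/N,1/K\}$. The choice of $J$ ensures that $JKw\le1$. The remaining mass is divided equally among the pairs $(j,\circ)$. Distributions of this kind go back to [9].

Let $\mathcal R_{j,z}$ be the following list of affine functions of $x$:
$$0,\qquad\rho_i(\xi^j)\ \text{ for all }i,\qquad\xi_z^j+1.$$
For $z=\circ$, replace the last function by $0$ and put $G_\circ=-I$. Define
$$S(x)=\sum_{j=1}^J\sum_{z\in Z}(1-\xi_z^j),\qquad\delta=\frac1{2JK},$$
and
$$F(x,(j,z))=\mathbf{diag}\Big(G_z(\xi^j),\ \Big(-\frac15+\frac{\rho(x)+\delta S(x)}{40}\Big)_{\rho\in\mathcal R_{j,z}}\Big). \tag{9}$$

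We first verify the assumptions. The order of (9) is at most $2q^r+4M+1\le9q^{r+2}\le n$. On $\mathcal X$ we have $\rho\le2$ and $\delta S\le1$, so the scalar entries are at most $-1/8$ and do not contribute to $F_+$. By Lemma 5, both assumptions hold with
$$x^*=0,\qquad\gamma=1/8,\qquad\mu=\mu_0,\qquad R=2\sqrt{JM}.$$
Thus $\mu R/\gamma\le144\sqrt2\,q^3\sqrt J\le\kappa_0\sqrt J\le\kappa$.

Next we solve (2) for a fixed sample. Set $\sigma_z^j=-1$ if $(j,z)$ was drawn, and $\sigma_z^j=1$ otherwise. Let $x^\dagger$ have parts $\xi^{\sigma^j}$. Let $\Pi(x)\ge0$ be the maximum of all functions in the sampled lists. The objective of (2) is at least
$$-\frac15+\frac{\Pi(x)+\delta S(x)}{40}. \tag{10}$$
We have $\Pi(x^\dagger)=0$. Moreover, the objective equals (10) at $x^\dagger$, because the sampled blocks $G_z$ are at most $-\frac14I$ there.

For each sampled pair with $z\in Z$, we have $1-\xi_z^j\ge2-\Pi(x)$. The other terms of $S(x)$ are nonnegative. Hence $S(x)\ge S(x^\dagger)-JK\,\Pi(x)$, and
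$$\Pi(x)+\delta S(x)\ge\delta S(x^\dagger)+\tfrac12\Pi(x).$$
Every solution $x$ of (2) therefore satisfies
$$\Pi(x)=0,\qquad S(x)\le S(x^\dagger). \tag{11}$$
These conditions force $\xi_z^j=\sigma_z^j$ for all $j$ and all $z\in Z$. By Lemma 4, they also force $\xi^j=\xi^{\sigma^j}$ whenever the index $j$ occurs in the sample.

Call a pair $(j,z)$ with $z\in Z$ *exposed* if it was not drawn although the index $j$ occurs in the sample. By Lemma 5, every solution of (2) violates every exposed pair.

A given pair is not drawn with probability $(1-w)^N\ge1/4$. If $J=1$, its index certainly occurs. If $J>1$, then $N\ge JK$, and its index is missed with probability at most $e^{-N/J}\le e^{-K}\le1/8$. Each pair is thus exposed with probability at least $1/8$, and
$$EV(\hat x)\ge\frac{JKw}8\ge\frac1{16}\min\Big\{1,\frac{\kappa^2K}{\kappa_0^2N}\Big\}.$$
Finally, (7) gives $K/\kappa_0^2\ge n/q^{11}\ge n/\omega(n)$. □

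*Remarks:* A different choice of parameters gives a single problem that is hard for a whole range of $N$. Fix $s>1$, let $q$ be the least power of two above $(\log_2n)^s$, and choose $r$ as before. Take $J=1$ and the uniform distribution on $Z$. Then
$$\kappa=O\big((\ln n)^{3s}\big),\qquad K\ge\frac{n^{1-1/s}}{9q^3}.$$
For every sample of size $1\le N\le K/2$, program (2) has a unique solution, and that solution has $V\ge1/2$. On the same problem, the recursion reaches $EV\le0.01$ with a number of samples that is polylogarithmic in $n$.

The subgradients in this construction are bounded on $\mathcal X$, as [6] requires, but are much larger outside it. We do not know the correct dependence on $n$ if the bound $\mu$ is imposed on all of $\mathbb R^m$. Theorem 2 also concerns the unregularized program only. For stochastic convex optimization, regularization is known to restore dimension-free guarantees [15].

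## IV. Sampled LMIs and Approximate Feasibility

The same decoder applies to the sample mean of the indicator.

*Theorem 3:* Let $n\ge n_0$ and $N\ge1$. There is a robust LMI of order at most $n$ satisfying Assumption 1, with $\mathcal X$ a cube and $\boldsymbol\Delta$ finite, such that every selection of a solution $\hat x$ of (3) satisfies
$$Ef(\hat x)-\min_{\mathcal X}f\ge\frac{\mu R}{\omega(n)}\min\Big\{1,\sqrt{\frac nN}\Big\}.$$

*Proof:* Use the notation and the distribution of the previous proof, now with $J=\max\{1,\lfloor N/K\rfloor\}$. Then $JKw\ge1/2$. For $\alpha>0$ and $0<\delta\le1/(2JK)$, replace (9) by
$$F(x,(j,z))=\mathbf{diag}\big(G_z(\xi^j),\ (\alpha\rho(x))_{\rho\in\mathcal R_{j,z}},\ \alpha\delta S(x)\big).$$
The order is again at most $n$. The first block contributes at most $\mu_0$ to the norm of the subgradient. The scalar entries contribute $O(\alpha)$, uniformly in $\delta$. Fix $\alpha\le1/256$ so small that Assumption 1 holds with $\mu=10q^{2-r/2}$ and $R=2\sqrt{JM}$. Then
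$$\mu R\le29q^3\sqrt J,\qquad\min_{\mathcal X}f\le f(0)\le2\alpha\le1/128.$$

For a fixed sample, $f_N(x^\dagger)=\alpha\delta S(x^\dagger)$. For every $x\in\mathcal X$,
$$f_N(x)\ge\alpha\delta S(x),\qquad f_N(x)\ge\alpha\Pi(x)/N.$$
Every solution of (3) therefore has $S(x)\le S(x^\dagger)$ and $\Pi(x)\le N\delta S(x^\dagger)$. As $\delta\to0$, all limit points of such solutions satisfy (11). At these limit points, Lemma 5 gives $\lambda_{\max}(G_z(\xi^j))>1/4$ for every exposed pair.

There are only finitely many possible samples. By compactness, we can fix $\delta>0$ so that, for every sample, all solutions of (3) have $\varphi\ge1/4$ at all exposed pairs. It follows that $Ef(\hat x)\ge JKw/32\ge1/64$. Hence
$$Ef(\hat x)-\min_{\mathcal X}f\ge\frac1{128}\ge\frac{\mu R}{3712\,q^3}\min\Big\{1,\sqrt{\frac KN}\Big\},$$
and (7) completes the proof. □

*Remark:* An upper bound follows from Maurer's inequality [13]. It states that if $\psi_k(x)-\psi_k(y)\le\|\phi_k(x)-\phi_k(y)\|$ for all $x,y$, then, for independent random signs,
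$$E\sup_x\sum_k\epsilon_k\psi_k(x)\le\sqrt2\,E\sup_x\sum_{k,i}\epsilon_{ki}\,\phi_k(x)_i.$$
For each $\Delta$, the subgradients (4) lie in a subspace of dimension at most $d=n(n+1)/2$. For linear inequalities one may take $d=n$. Let $\psi_k=\varphi(\cdot,\Delta^k)$, and let $\phi_k(x)$ be $\mu$ times the orthonormal coordinates of the projection of $x-x_0$ onto this subspace. Symmetrization then gives
$$Ef(\hat x)-\min_{\mathcal X}f\le E\sup_{\mathcal X}(f-f_N)\le\mu R\sqrt{8d/N}. \tag{12}$$
For $N\ge n$, the worst-case loss of (3) relative to the bound of Lemma 1 thus lies between $n^{1/2-o(1)}$ and $O(n)$. We have not closed this gap.

## V. Applications

We now consider the two classes of examples treated in [6].

### A. Uncertain Linear Inequalities

A system $A(\Delta)x\le b(\Delta)$ with $n$ rows is an LMI with blocks of order one. For such a problem in $\mathcal P(n,\kappa)$, Theorem 1 gives
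$$EV(\hat x)\le\frac{48\kappa^2\ln(3000\,n\kappa N)}N.$$
Here the exact solver matches the guarantee of the recursion up to a logarithm.

The values of the indicator $\varphi=\|(Ax-b)_+\|$ behave differently. The uniform bound in (12), with $d=n$, is essentially attained, even when the subgradients are bounded on the whole space.

*Proposition 1:* Let $n\ge n_0$ and $N\ge1$. There is an uncertain system of at most $n$ linear inequalities on a cube of diameter $R$, with every $A(\Delta)$ of spectral norm at most $\mu$, such that every sample of size $N$ satisfies
$$\sup_{\mathcal X}(f-f_N)\ge\frac{\mu R}{\omega(n)}\min\Big\{1,\sqrt{\frac nN}\Big\}.$$

*Proof:* Take $q,r$ as in (7). Fix $z\in Z$ and a punctured line at $z$, and let $s$ be the sum of the $L$ variables $\xi_y$ on that line. With $t_i=2i-1-L$, introduce the residuals
$$(-1)^{i-1}(s-t_i),\qquad\sqrt{L/2}\,(\xi_y-\xi_{\bar y}),\qquad\sqrt{L/2}\,(1-\xi_y).$$
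Here $1\le i\le L$, the pair $(y,\bar y)$ ranges over ordered pairs of distinct points of the line, and $y$ in the last family ranges over the line. The squares of the linear parts of these residuals sum to $(L^2+L/2)\sum_y\xi_y^2$. Collecting the residuals of all punctured lines at $z$ thus gives a system with at most $q^{r+1}$ rows and spectral norm at most $\mu=q$.

Suppose that the variables on the line are signs, $k$ of them positive, so that $s=2k-L$. We use the identities
$$u_+^2=\tfrac12(u^2+u|u|),\qquad\sum_{i=1}^k(-1)^{i-1}(2k-2i+1)^2=2k^2-\tfrac12\big(1-(-1)^k\big).$$
Since $L$ is odd, the squared positive parts of the first family sum to
$$\tfrac L2s^2+\tfrac12\sum_it_i^2+Ls-\tfrac12\prod_y\xi_y.$$
The other two families contribute $\frac L2(L^2-s^2)$ and $L^2-Ls$. The total is $c_L-\frac12\prod_y\xi_y$, where $c_L\le2L^3$ depends only on $L$.

At a codeword, therefore, $\varphi^2=B(c_L-\sigma_z/2)$. The two possible values of $\varphi$ differ by at least
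$$\frac{\sqrt B}{2\sqrt{c_L}}\ge\frac{q^{r/2-2}}3.$$

Take $J=\lceil2N/K\rceil$ copies of $[-1,1]^Y$, so that $R=2\sqrt{Jq^r}$. Let $(j,z)$ be uniform on $\{1,\dots,J\}\times Z$, and let it impose the system for $z$ on the $j$th copy. Given a sample, choose codewords with $\sigma_z^j=1$ at the sampled pairs and $\sigma_z^j=-1$ elsewhere. At least half of the pairs are unsampled, so at this point
$$f-f_N\ge\frac{q^{r/2-2}}6=\frac{\mu R}{12q^3\sqrt J}.$$
Since $J\le3\max\{1,N/K\}$, the claim follows from (7). □

Proposition 1 concerns the uniform accuracy of $f_N$. It makes no claim about the minimizers of (3) for linear inequalities.

### B. Quadratic Stability With a Diagonal Lyapunov Matrix

The nearly linear dependence on $n$ in (8) is already needed for Lyapunov inequalities.

*Proposition 2:* Let $q,r,K$ be as in Section II-B, and let $n=2q^r+1$. There are $\tau>1$ and $K$ matrices $A_z\in\mathbb R^{n,n}$ such that
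$$F(x,z)=A_z^TP(x)+P(x)A_z,\qquad P(x)=I+\tau^{-1}\mathbf{diag}(x),\qquad\mathcal X=[-1,1]^n,$$
satisfies Assumptions 1 and 2 with $\gamma=1/5$ and $\mu R/\gamma\le130q^2$. Under the uniform distribution on these plants, $\mathcal X_N$ contains a point with $V\ge1/2$ whenever $N\le K/2$.

*Proof:* Enlarge $G_z$ by two uncoupled nodes $z',z''$ with diagonal entries $-1$, so that all the $G_z$ have the same index set. Let $\Omega_z$ be the skew-symmetric matrix whose only nonzero entries are $1/(2\theta)$ at $(y',y'')$ and $-1/(2\theta)$ at $(y'',y')$, for $y\ne z$. Put
$$A_z=\tfrac12G_z(0)+\tau\Omega_z.$$
With $X=\mathbf{diag}(x)$ and $\xi_y=(x_{y'}-x_{y''})/2$, multiplication gives
$$F(x,z)=G_z(\xi)+\frac1{2\tau}\big(G_z(0)X+XG_z(0)\big).$$
As $\tau\to\infty$, the coefficients of the last term tend to zero. For large $\tau$, the matrix $F(x,z)$ therefore has at most one positive eigenvalue for every $x\in\mathcal X$.

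Any limit of the corresponding unit eigenvectors, as $\tau\to\infty$, is covered by part 3) of Lemma 5. Its gradient with respect to $x$ has norm at most $\mu_0/\sqrt2$. By compactness, Assumption 1 holds with $\mu=\mu_0$ and $R=2\sqrt n$ once $\tau$ is large. Assumption 2 holds at $x^*=0$, and $5\mu_0R\le130q^2$.

Given a sample, let $\sigma_z=-1$ exactly at the sampled plants. Take $x_{y'}=\xi_y^\sigma$ and $x_{y''}=-\xi_y^\sigma$, with the remaining coordinate zero. For large $\tau$, Lemma 5 shows that this point belongs to $\mathcal X_N$ and violates the inequality of every unsampled plant. □

With $q$ and $r$ related as in Section II-C, this example has $K=n^{1-o(1)}$ and $\kappa=n^{o(1)}$.

## VI. Conclusion

The recursions of [6] were proposed as inexpensive substitutes for exact LMI methods. Under strict feasibility and a subgradient bound on the search set, they can also need far fewer samples. For $\kappa\ge\omega(n)$, the worst-case loss of the maximum-margin sampled program is a factor $n$, up to $n^{o(1)}$ and logarithms. For linear inequalities it is at most logarithmic.

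The lower bounds are asymptotic worst-case statements, and they do not predict behavior on typical problems of moderate size. The sharp dependence on $n$ remains open for bounded $\kappa$, for subgradients bounded on the whole space, and for the approximate feasibility program (3).
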